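\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}
\usepackage[mathscr]{euscript}
\calclayout
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{example}[theo]{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathscr{E}}
\newcommand{\cU}{\mathscr{U}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\p}{\partial}
\newcommand{\ve}{\varepsilon}

\title[A short proof of the higher order Maximum Principle]
{A short proof of the free end point\\ Pontryagin Maximum Principle\\ for differential constraints of higher order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49K15, 34H05}
\keywords{Pontryagin Maximum Principle; Mayer problem; higher order constraint}

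\begin{document}

\begin{abstract}
Cardin, Giannotti and Spiro stated a Pontryagin Maximum Principle for Mayer problems with fixed final time, free end point, compact control set and constraints $x_{(k)} = f(t,x,\ldots,x_{(k-1)},u)$ of arbitrary order $k$. Their definition of the auxiliary curve $p(t)$, as given in the arXiv version, needs three corrections, and we show by examples that the statement fails if any one of them is omitted. We give a short, self-contained proof of the corrected theorem, based on one integral identity and one inequality. It uses no approximation, no reduction to first order and no theorem on the differentiability of flows. For every $k$, it is enough that $f$ and its first derivatives in $x,\ldots,x_{(k-1)}$ are continuous, the cost is $\cC^1$, and the controls are measurable and form a family closed under needle modifications.
\end{abstract}

\maketitle

\section{Introduction}

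In \cite{CGS2}, building on the geometric theory of controlled Lagrangians of \cite{CS,CGS1}, Cardin, Giannotti and Spiro formulated a Pontryagin Maximum Principle (PMP) for systems of $n$ differential equations of order $k$. Its distinctive feature is that it involves only $n$ auxiliary variables, whatever the order. In this paper we give a short proof of that principle, under weaker regularity assumptions and after correcting its definition of the auxiliary curve. All references to \cite{CGS2} are to the arXiv version, which we have not compared with the journal text.

For a curve $x:[0,T]\to\bR^n$, write $x_{(r)} := \frac{d^r x}{dt^r}$ and $jx := (x,x_{(1)},\ldots,x_{(k-1)})$. The problem has the following data:
\begin{itemize}[leftmargin=15pt]
\item[--] a family $\cU$ of measurable control curves $u:[0,T]\to K$, with $K\subset\bR^m$ compact, which is closed under \emph{needle modifications}, that is, under replacing $u$ by a constant $\omega\in K$ on an interval $[\tau-\ve,\tau)$;\footnote{For instance, all measurable curves in $K$, or all those satisfying $(\gamma)$ below. This assumption is implicit in \cite{CGS2}, where the optimal control is compared with its needle modifications (Thm.~5.5 there).}
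\item[--] a differential constraint with a fixed initial condition,
\begin{equation}\label{ode}
x_{(k)}(t) = f\big(t,jx(t),u(t)\big)\ ,\qquad jx(0)=\mathsf s_o\ ,
\end{equation}
where $f:\Omega\times K\to\bR^n$ and $\Omega$ is open in $[0,T]\times\bR^{nk}$. As in \cite{CGS2}, each $u\in\cU$ is assumed to determine a unique solution $x^{(u)}$ on $[0,T]$. Here a solution has $jx$ absolutely continuous and satisfies the equation almost everywhere;
\item[--] a terminal cost $J(u) := \sC\big(jx^{(u)}(T)\big)$, with $\sC$ of class $\cC^1$.
\end{itemize}
A control is \emph{optimal} if it minimises $J$ on $\cU$. Our only hypothesis on $f$ is
\begin{itemize}[leftmargin=25pt]
\item[$(*)$] $f$ and the derivatives $\p f/\p x_{(r)}$, $0\le r\le k-1$, are continuous on $\Omega\times K$.
\end{itemize}
Fix $u_o\in\cU$, let $x_o := x^{(u_o)}$, and consider the $n\times n$ matrices and the row vectors
\[
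A_r(t) := \frac{\p f}{\p x_{(r)}}\bigg|_{(t,jx_o(t),u_o(t))}\ ,\qquad
c_r := \frac{\p\sC}{\p x_{(r)}}\bigg|_{jx_o(T)}\ ,\qquad 0\le r\le k-1\ .
\]
For $k=1$, the classical PMP \cite{PBGM,IT} uses the row vector $p(t)$ with $\dot p+pA_0=0$ and $p(T)=-c_0$. For general $k$ and a continuous curve $p(t)$ of row vectors, set
\begin{equation}\label{Eell}
\cE_\ell(p) := p_{(\ell)}-\sum_{h=0}^{\ell-1}(-1)^{\ell+h}\frac{d^h}{dt^h}\big(pA_{k-\ell+h}\big)\ ,\qquad 0\le\ell\le k\ ,
\end{equation}
with derivatives in the sense of distributions on $(0,T)$. The \emph{adjoint problem} is
\begin{equation}\label{adj}
\cE_k(p)=0\ ,\qquad \cE_\ell(p)\big|_{t=T}=(-1)^{\ell+1}c_{k-1-\ell}\quad\text{for } 0\le\ell\le k-1\ .
\end{equation}
The first equation is the Euler--Lagrange equation, with respect to $x$, of the controlled Lagrangian $p\,(x_{(k)}-f)$. It forces every $\cE_\ell(p)$ to be a continuous function on $[0,T]$ (Lemma \ref{volterra}), so the terminal conditions make sense.

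\begin{theo}\label{main}
Let $f$ satisfy $(*)$ and let $u_o\in\cU$. Then \eqref{adj} has exactly one continuous solution $p_o$. If $u_o$ is optimal, the Pontryagin function $\sH_\tau(\omega) := p_o(\tau)f(\tau,jx_o(\tau),\omega)$ satisfies
\begin{equation}\label{max}
\sH_\tau(u_o(\tau))=\max_{\omega\in K}\sH_\tau(\omega)
\end{equation}
at every $\tau\in(0,T)$ where $x_{o(k)}(\tau)$ exists and \eqref{ode} holds, and hence almost everywhere.
\end{theo}

This is the corrected form of \cite[Thm.~1.1]{CGS2}. That theorem has the following hypotheses, which imply ours and are stronger for $k>1$:
\begin{itemize}[leftmargin=25pt]
\item[$(\alpha)$] $f$ is of class $\cC^{k-1}$;
\item[$(\beta)$] the $(k-1)$-th derivatives of $f$ have continuous derivatives in $x,\ldots,x_{(k-1)}$;
\item[$(\gamma)$] $u_o$ is measurable and, for $k>1$, piecewise $\cC^{k-1}$ with bounded derivatives.
\end{itemize}
The adjoint problem \eqref{adj} is the one of \cite[(1.6)--(1.8), (2.6)]{CGS2}, with three corrections.
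\begin{enumerate}[label=(\roman*),leftmargin=25pt]
\item The sign of $\sC$ in the terminal conditions is reversed, so that for $k=1$ they agree with the classical condition \cite[(1.2)]{CGS2}.
\item The derivative $\frac{d}{dt}$ replaces the operator $\frac{D}{Dt}$ of \cite{CGS2}, which treats $u$ as a constant.
\item At a break point of $u_o$, the quantities that stay continuous are the $\cE_\ell(p)$, rather than the derivatives $p_{(\ell)}$ as in \cite[Lemma 5.4]{CGS2}.
\end{enumerate}
\emph{If any one of these corrections is omitted, the statement is false}, already for $k=2$ and polynomial $f$ and $\sC$ (see \S\ref{examples}).

Two routes to the theorem are described in \cite{CGS2}. The one followed there applies Stokes' Theorem to homotopies of smooth controlled curves, and then lowers the regularity by three successive approximations. The other rewrites \eqref{ode} as a first order system, invokes the classical PMP with $nk$ multipliers, and eliminates $n(k-1)$ of them. This second route includes a proof of the classical PMP. In the elementary proof of Ioffe and Tihomirov (\cite{IT}; see also \cite[\S 1.2]{Ta}), one computes the tangent vector created by a needle modification and transports it by the variational equation, using the theorems on continuous and differentiable dependence on initial data.

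Our proof takes none of these steps. Integrating the adjoint equation $k$ times gives a single Volterra equation for $p_o$. A Green identity follows from it in one line, and we apply this identity to the actual difference of two controlled curves. One inequality, \eqref{key}, then bounds both that difference and the error made in linearising.

The ingredients have classical origins. Estimating the increment of the cost directly through the adjoint curve is the method of Rozonoer \cite{Ro} (see also \cite[\S 9.6]{Lu}). This is the closest earlier argument, and for $k=1$ ours is a compressed form of it. Integrating an Euler--Lagrange equation to avoid regularity assumptions is the device of du Bois-Reymond. Adjoint equations of Volterra type are standard in the control of integral equations (\cite{Ca}, \cite[Ch.~5]{Ta}), and adjoint problems of order $k$ also occur in Mahmudov's work on differential inclusions \cite{Ma}. Our contribution is the resulting direct proof for all orders, together with the corrected statement and the counterexamples.

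\begin{rem}
In \cite[Rem.~1.2]{CGS2} it is suggested that $(\alpha)$--$(\gamma)$ are close to minimal, and that using fewer auxiliary variables requires more regularity. By Theorem \ref{main}, this trade-off disappears when the adjoint equation is read in the weak sense: $n$ auxiliary variables suffice under the classical first order hypotheses.
\end{rem}

In \S\ref{prelim} we put the adjoint problem in integral form. Two lemmas are proved in \S\ref{lemmas}, and Theorem \ref{main} is deduced in \S\ref{proof}. The comparison with the statement of \cite{CGS2} is in \S\ref{comparison} and is not needed for the proof.

\section{Preliminaries}\label{prelim}

\subsection{Notation}
We use Euclidean norms and the associated operator norms. We put $A:=(A_0,\ldots,A_{k-1})$ and $c:=(c_0,\ldots,c_{k-1})$, so that
\[
A\,jz=\sum_{r=0}^{k-1}A_rz_{(r)}\ ,\qquad c\,jz=\sum_{r=0}^{k-1}c_rz_{(r)}\ .
\]
By $(*)$ and compactness, $A$ is bounded and measurable. For an integrable $g$, let $(Ig)(t):=\int_t^Tg(s)\,ds$. Thus $\frac{d}{dt}Ig=-g$, and $I^\ell b=b\,(T-t)^\ell/\ell!$ for a constant $b$.

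\subsection{The adjoint problem in integral form}

\begin{lem}\label{volterra}
A continuous curve $p$ solves \eqref{adj} if and only if
\begin{equation}\label{int}
p=\sum_{r=0}^{k-1}I^{k-1-r}\big(I(pA_r)-c_r\big)\ .
\end{equation}
This equation has exactly one continuous solution $p_o$.
\end{lem}

\begin{proof}
Let $Vp:=\sum_{r=0}^{k-1}I^{k-r}(pA_r)$ and $q:=p-Vp$. Differentiating $\ell\le k$ times, we get
\[
q_{(\ell)}=\cE_\ell(p)-(-1)^\ell\sum_{0\le r<k-\ell}I^{k-\ell-r}(pA_r)\ .
\]
The last sum is continuous, vanishes at $T$, and is empty for $\ell=k$. So $\cE_k(p)=0$ if and only if $q$ is a polynomial of degree less than $k$. In that case each $\cE_\ell(p)$ is continuous, with value $q_{(\ell)}(T)$ at $T$. By Taylor's formula, the terminal conditions then say that $q=-\sum_{\ell=0}^{k-1}I^\ell c_{k-1-\ell}$, which is \eqref{int}.

Finally, $|Vp|\le N\,I|p|$ for some constant $N$. Hence $\|V^i\|\le(NT)^i/i!$ on continuous curves with the sup norm, and $1-V$ has the inverse $\sum_{i\ge0}V^i$.
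\end{proof}

\section{Two lemmas on the variation of the cost}\label{lemmas}

The first lemma is the Green identity.

\begin{lem}\label{green}
If $jz$ is absolutely continuous on $[0,T]$ and $jz(0)=0$, then
\[
c\,jz(T)=-\int_0^Tp_o\big(z_{(k)}-A\,jz\big)\,dt\ .
\]
\end{lem}

\begin{proof}
If $v$ is absolutely continuous and $v(0)=0$, integration by parts gives $\int_0^T(Ig)\,\dot v\,dt=\int_0^Tg\,v\,dt$. Applying this repeatedly to \eqref{int},
\[
\int_0^Tp_oz_{(k)}\,dt=\sum_{r=0}^{k-1}\int_0^T\big(I(p_oA_r)-c_r\big)z_{(r+1)}\,dt=\int_0^Tp_oA\,jz\,dt-c\,jz(T)\ .\qedhere
\]
\end{proof}

The second lemma gives the effect of changing the control on a small set.

\begin{lem}\label{increment}
If $u\in\cU$ agrees with $u_o$ outside a set $E\subset[0,T]$ of measure $\ve$, then
\[
J(u)-J(u_o)=-\int_E\big(\sH_t(u(t))-\sH_t(u_o(t))\big)\,dt+o(\ve)
\]
as $\ve\to0$, uniformly in $u$ and $E$.
\end{lem}

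\begin{proof}
Let $\chi$ be the characteristic function of $E$ and let $z:=x^{(u)}-x_o$. By \eqref{ode}, we have $jz(0)=0$ and, almost everywhere,
\begin{equation}\label{split}
z_{(k)}-A\,jz=g+\rho\ ,
\end{equation}
where
\[
g:=f(t,jx_o,u)-f(t,jx_o,u_o)\ ,\qquad
\rho:=f(t,jx_o+jz,u)-f(t,jx_o,u)-A\,jz\ .
\]
Since $K$ is compact, $|g|\le G\chi$ with $G$ independent of $u$. Fix $\eta\in(0,1]$. There is a $\delta>0$, independent of $u$, $E$ and $t$, such that
\begin{equation}\label{key}
|\rho(t)|\le\eta\,\big(|jz(t)|+\chi(t)\big)\qquad\text{whenever }|jz(t)|\le\delta\ .
\end{equation}
Indeed, $f$ and the $\p f/\p x_{(r)}$ are uniformly continuous on the product of $K$ with a compact tube around the graph of $jx_o$. So, for small $\delta$, we have $|\rho|\le\eta$ on $E$. Outside $E$ we have $u=u_o$, so $\rho$ is a first order Taylor remainder and $|\rho|\le\eta|jz|$.

Let $[0,t_1]$ be the largest initial subinterval of $[0,T]$ on which $|jz|\le\delta$. Almost everywhere on it, \eqref{split} and \eqref{key} give
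\[
\Big|\frac{d}{dt}jz\Big|\le|jz|+|z_{(k)}|\le M\big(|jz|+\chi\big)\ ,\qquad M:=2+\|A\|_\infty+G\ .
\]
Thus $|jz(t)|\le M\ve+M\int_0^t|jz|\,ds$, and Gronwall's inequality yields $|jz|\le\Gamma\ve$ on $[0,t_1]$, where $\Gamma:=Me^{MT}$ does not depend on $\eta$. If $\Gamma\ve<\delta$, this forces $t_1=T$. Lemma \ref{green}, \eqref{split} and \eqref{key} then give
\[
\bigg|c\,jz(T)+\int_Ep_o\,g\,dt\bigg|=\bigg|\int_0^Tp_o\,\rho\,dt\bigg|\le\eta\,\|p_o\|_\infty(\Gamma T+1)\,\ve\ .
\]
As $\eta$ is arbitrary, the left hand side is $o(\ve)$. This proves the lemma, because $p_og=\sH_t(u)-\sH_t(u_o)$, while $J(u)-J(u_o)=c\,jz(T)+o(\ve)$ by the differentiability of $\sC$ and the bound $|jz(T)|\le\Gamma\ve$.
\end{proof}

\section{The proof of Theorem \ref{main}}\label{proof}

Lemma \ref{volterra} gives the existence and uniqueness of $p_o$. Let $\tau$ be as in the statement and let $\omega\in K$. Let $u_\ve\in\cU$ be equal to $\omega$ on $E=[\tau-\ve,\tau)$ and to $u_o$ elsewhere. By Lemma \ref{increment},
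\[
\frac{J(u_\ve)-J(u_o)}{\ve}=\frac1\ve\int_{\tau-\ve}^{\tau}p_o(t)\Big(x_{o(k)}(t)-f(t,jx_o(t),\omega)\Big)\,dt+o(1)\ .
\]
Since $p_o$ is continuous and the bracket is essentially bounded, we may replace $p_o(t)$ by $p_o(\tau)$. The mean of $x_{o(k)}$ over $E$ is a difference quotient of $x_{o(k-1)}$, so it tends to $x_{o(k)}(\tau)=f(\tau,jx_o(\tau),u_o(\tau))$. The other term in the bracket is continuous in $t$. Therefore
\[
\lim_{\ve\to0^+}\frac{J(u_\ve)-J(u_o)}{\ve}=\sH_\tau(u_o(\tau))-\sH_\tau(\omega)\ .
\]
If $u_o$ is optimal, this limit is non-negative for every $\omega\in K$, which is \eqref{max}.\qed

\section{Comparison with the original statement}\label{comparison}

\subsection{The adjoint problem under the conditions $(\alpha)$--$(\gamma)$}
Under the hypotheses of \cite{CGS2}, the problem \eqref{adj} holds in the classical sense between break points. To see this, let $k\ge2$ and take an open interval on which $u_o$ is $\cC^{k-1}$ with bounded derivatives. By $(\alpha)$ and \eqref{ode}, the curve $jx_o$ has the same property there. So do the $A_r$, since the $\p f/\p x_{(r)}$ are $\cC^{k-1}$ by $(\alpha)$, $(\beta)$ and Schwarz's theorem. The right hand side of \eqref{int} has one more derivative than the $pA_r$. By induction, $p_o$ is $\cC^k$ with bounded derivatives on the interval.

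Hence $\cE_k(p_o)=0$ holds pointwise between break points, and each single term in the terminal conditions has a limit at $T$. The only differences from \cite{CGS2} are therefore (i)--(iii). If $f=f(t,x,u)$, in particular if $k=1$, then $A_r=0$ for $r\ge1$. In that case (ii) and (iii) change nothing, and the curve defined in \cite[(1.6)--(1.8), (2.6)]{CGS2} is $-p_o$.

\subsection{The three corrections are necessary}\label{examples}
Take $k=2$, $n=m=1$ and
\[
\ddot x=a(t,u)\,\dot x-b(t,u)\ ,\qquad x(0)=\dot x(0)=0\ ,\qquad\sC=-\dot x(T)\ ,
\]
where $a$ and $b$ are polynomials and, for each $t$, the function $b(t,\cdot)$ is non-negative and not identically zero on $K$. Solving the linear equation for $\dot x$, we find
\[
J(u)=\int_0^Tb(s,u(s))\exp\Big(\int_s^Ta(t,u(t))\,dt\Big)\,ds\ \ge\ 0\ .
\]
So any $u_o$ with $b(t,u_o(t))\equiv0$ is optimal, and has $x_o\equiv0$. The Pontryagin function built from a curve $p$ is $\omega\mapsto-p(\tau)b(\tau,\omega)$. Hence \emph{the maximum condition holds at $\tau$ if and only if $p(\tau)\ge0$}. With $a$ evaluated along $u_o$, the problem \eqref{adj} reads
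\[
\ddot p+\frac{d}{dt}(pa)=0\ ,\qquad p(T)=1\ ,\qquad(\dot p+pa)\big|_{t=T}=0\ .
\]
Its solution is $p_o(t)=\exp\int_t^Ta(s,u_o(s))\,ds>0$, in agreement with Theorem \ref{main}.

\begin{example}
Let $T=\pi$, $K=[0,\pi]$, $a=t-u$, $b=(t-u)^2$ and $u_o(t)=t$, so that $p_o\equiv1$.

Without (i), the auxiliary curve is $p\equiv-1$, and \eqref{max} fails everywhere.

Without (ii), we have $\frac{D}{Dt}(pa)=\dot p\,(t-u)+p$, which equals $p$ along $u_o$. The problem becomes $\ddot p+p=0$, $p(\pi)=1$, $\dot p(\pi)=0$. Then $p=-\cos t$, and \eqref{max} fails on $[0,\pi/2)$.

With the definitions exactly as in \cite{CGS2}, we get $p=\cos t$, and \eqref{max} fails on $(\pi/2,\pi]$.
\end{example}

\begin{example}
Let $T=3$, $K=[0,1]$, $a=-u$ and $b=u(1-u)$. Let $u_o=0$ on $[0,2)$ and $u_o=1$ on $[2,3]$. With (i) and (ii) in force, $p=e^{t-3}$ on $[2,3]$ and $\ddot p=0$ on $(0,2)$. Without (iii), $p$ is continued across $t=2$ as a $\cC^1$ curve. This gives $p=(t-1)/e$ on $[0,2]$, and \eqref{max} fails on $[0,1)$.
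\end{example}

\end{document}
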